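# Classifying Galois Energy Games

Claude

*Autonomous unpublished manuscript*

### Which Updates Keep Infinite Plays Decidable

**Abstract.** Fix a finite set of Presburger-definable Galois updates on vectors of naturals, to be used together with vector addition in arbitrary dimension. For every such set, we determine the exact complexity of energy games with reachability, safety and parity objectives, with known and with unknown initial credit. Parity games with unknown credit are coNP-complete, EXPTIME-complete or undecidable. With known credit they are 2EXPTIME-complete or undecidable, while reachability games are complete for 2EXPTIME, TOWER or ACKERMANN. The case that applies can be read off a matrix of unary functions supplied by the Galois connection. The decidability criteria extend to a wider class of *regular* updates, including polynomials and roots. Without regularity no dichotomy holds: every computably enumerable Turing degree occurs.

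## 1 Introduction

Lemke and Bisping [20] solve reachability energy games whenever each update has a computable Galois adjoint. Their algorithm relies on winning plays being finite. They propose classifying energy *parity* games through Galois connections, and they ask whether the usual reduction from parity to safety extends beyond vector addition. The answer distinguishes updates that their theorem treats alike.

**Example 1.** A bakery buys and sells fixed quantities of its stocks. Five other things can happen.

- The starter doubles overnight: $x\leftarrow 2x$.
- Eggs that do not fill a box are discarded: $x\leftarrow 6\lfloor x/6\rfloor$.
- A customer takes a roll if there is one: $x\leftarrow\max(x-1,0)$.
- Half of the fruit spoils: $x\leftarrow\lfloor x/2\rfloor$.
- The dough is limited by the trays: $x\leftarrow\min(x,y)$.

All five are Galois updates. Does some initial stock keep the bakery open forever? We show that this is decidable for games using the first two updates, and that any one of the other three makes it undecidable. Reaching a goal from a given stock is 2EXPTIME-complete with the third update, TOWER-complete with the fourth, and ACKERMANN-complete with the fifth.

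For vector addition, energy parity games are coNP-complete with unknown credit [7, 8] and 2EXPTIME-complete with known credit [1, 9, 10, 18]. Ésik et al. [14] solve one-dimensional, single-player Büchi problems for functions of slope at least one. Undecidability is known for particular mechanisms, among them resets and lossy zero tests [12, 21] and the minima that arise from imperfect information [11]. Reachability under truncated subtraction is studied in [3].

The closest classifications are those of Blondin and Raskin [4], for reachability in affine vector addition systems, and of Sağlam and Zetzsche [23], for energy-like games over graph monoids. Neither covers minima, rounding or division.

**Contributions.**

- Section 2 represents Galois updates as matrices and shows that finite memory always suffices.
- Section 3 characterizes the finite regular sets of updates with decidable parity games. The boundaries for known and unknown credit differ.
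- Section 4 applies the criteria to common updates.
- Section 5 gives matching complexity bounds for every finite Presburger-definable set.
- Section 6 answers the question about reducing parity to safety and shows that regularity cannot be dropped.

## 2 Energy Games

### 2.1 Games over a Set of Updates

Energies are vectors of naturals, ordered componentwise. We write $\mathbf 1_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. A *Galois update* of arity $k$ is a monotonic partial map $u$ on $\mathbb N^k$ with upward-closed domain such that
$$u^\circlearrowleft(e')=\min\{e\mid e'\le u(e)\}$$
exists for all $e'$ and is computable [20].

**Definition 2 (Γ-game).** Let $\Gamma$ be a finite set of Galois updates. A *$\Gamma$-game* of dimension $n$ is a finite graph, possibly with parallel edges. Each position belongs to the attacker (she) or the defender (he) and has a priority in $\mathbb N$. Each edge either adds a vector from $\mathbb Z^n$ or applies some $u\in\Gamma$ to a tuple of distinct components.

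The attacker loses if the energy becomes undefined or negative. Otherwise, a player who has to move from a deadlock loses. The attacker wins an infinite play if the least priority seen infinitely often is even.

*Reachability* games have only priority 1, *safety* games only priority 0, and *Büchi* games priorities 0 and 1. Games with $\Gamma=\varnothing$ are *additive*.

The *budget* of a position is the upward-closed set of energies with which the attacker wins there. The *known credit* problem asks whether a given energy is in the budget. The *unknown credit* problem asks whether the budget is non-empty. Throughout, $\Gamma$ is fixed, the dimension is part of the input, and numbers are binary.

The domain of $u$ is $\{e\mid e\ge m\}$ for $m=u^\circlearrowleft(0)$. Each of $u$ and $e\mapsto u(e+m)$ can be expressed by the other and one addition. We therefore assume that **all updates in $\Gamma$ are total**.

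### 2.2 Galois Updates as Matrices

The next lemma is an instance of the standard fact that upper adjoints preserve meets.

**Lemma 3.** For a total Galois update $u$ there are monotonic functions $f_{ij}:\mathbb N\to\mathbb N\cup\{\infty\}$ with limit $\infty$ such that
$$u(e)_i=\min_j f_{ij}(e_j).$$

*Proof.* Set $f_{ij}(x)=\sup\{t\mid u^\circlearrowleft(t\mathbf 1_i)_j\le x\}$. This is monotonic and eventually at least any given $t$. Moreover, $t\le u(e)_i$ iff $u^\circlearrowleft(t\mathbf 1_i)\le e$ iff $t\le f_{ij}(e_j)$ for all $j$. ∎

We call $f_{ij}$ the *entry* in row $i$ and column $j$. The proof also shows that $u$ is computable.

**Definition 4 (Kinds of entries).** An entry $f$ is

- *expanding* if $f(x)-x\to+\infty$, where infinite values are allowed,
- *contracting* if $f(x)-x\to-\infty$,
- *neutral* if $f(x)-x$ is finite and ultimately periodic.

$\Gamma$ is *regular* if every entry is of one of these kinds.

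Fix a common period $p$ and threshold $T$ for the neutral entries. For a neutral $f$, let $\bar f:\mathbb Z\to\mathbb Z$ agree with $f$ from $T$ on and satisfy $\bar f(x+p)=\bar f(x)+p$. This function is monotonic. We say that $f$ *saturates* if $f(x)>\bar f(x)$ for some $x\in\mathbb N$. For instance, $\max(x-1,0)$ saturates.

**Definition 5 (Kinds of update sets).**

- $\Gamma$ is *tame* if it is regular, no entry contracts or saturates, and no column of an update contains two neutral entries.
- $\Gamma$ is *plain* if it is tame and every neutral entry lies on the diagonal and has constant $\bar f(x)-x$.
- $\Gamma$ is *separable* if each row and each column of each update has exactly one entry that is not identically $\infty$.

Presburger-definable updates are regular. Their entries are definable, since $f_{ij}(x)\ge t$ iff some $e$ has $e_j=x$ and $u(e)_i\ge t$. A finite definable entry is eventually affine on residue classes, and monotonicity forces a common slope. Hence $f(x+P)=f(x)+Q$ for large $x$, with $P,Q\ge1$. These data are computable from the formula, so the properties in Definition 5 are decidable.

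Most of our lower bounds isolate one column of an update.

**Lemma 6 (Shifts).** Let $\Gamma$ be regular, $u\in\Gamma$, $j$ a column and $y\in\mathbb N$. A path of three edges implements a total update $u[j,y]$ with the following properties.

1. $u[j,y](0)=0$, and $u[j,y](e)_i\le f_{ij}(y+e_j)-f_{ij}(y)$ whenever $f_{ij}(y)$ is finite.
2. Its entries are of the same kinds as those of $u$. If $y\ge T$, its neutral entries map each multiple $x$ of $p$ to at least $x$.
3. If $y\ge T$ and no entry contracts, then $u[j,y](x\mathbf 1)\ge x\mathbf 1$ for all large multiples $x$ of $p$.

*Proof.* Choose $a$ with $a_j=y$. Take its other coordinates at least $T$, and so large that $u(a)_i=f_{ij}(y)$ whenever this value is finite. Put $u[j,y](e)=u(a+e)-u(a)$. Its entries are $x\mapsto f_{il}(a_l+x)-u(a)_i$, and $u(a)_i\le f_{il}(a_l)$. This gives (1) and (2), and (3) follows from (2). ∎

### 2.3 Weak Upper Bounds

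Let $\mathcal G_K$ be the game $\mathcal G$ in which every component is truncated to at most $K$ after each move. Say that a play is *$\ell$-bounded* if, for each odd $c$, every segment without an even priority below $c$ visits $c$ at most $\ell$ times. Infinite $\ell$-bounded plays satisfy the parity condition. Additive versions of the next lemma appear in [2, 8].

**Lemma 7.** For every $\Gamma$-game $\mathcal G$ there is a $K$ such that $\mathcal G$ and $\mathcal G_K$ have the same budgets. From each winning configuration, the attacker can win with finite memory and keep all plays $\ell$-bounded for some $\ell$. Both credit problems are semi-decidable.

*Proof.* Let $\mathrm{Pre}(X)$ be the set of configurations from which the attacker can force the next move to be defined and to enter $X$. This includes the defender's deadlocks. Let $V_c$ be the configurations of priority $c$. By [13], the winning region is
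$$\nu X_0\,\mu X_1\,\nu X_2\cdots\ \bigcup_c\bigl(V_c\cap\mathrm{Pre}(X_c)\bigr).$$
The same formula, with an operator $\mathrm{Pre}_K$, describes $\mathcal G_K$. Both can be evaluated on upward-closed sets. By Dickson's lemma, such sets have finite bases and their increasing chains stabilize.

Say that monotonic operators $F_K$ *approximate* $F$ if $F_K\subseteq F$ pointwise, with equality at each fixed argument for all large $K$. The operators $\mathrm{Pre}_K$ approximate $\mathrm{Pre}$, since equality at $X$ holds once $K$ bounds the basis of $X$.

Approximation is preserved by unions, intersections and both fixed points. For the fixed points, fix the other arguments. If $Z=\nu F$, then $F_K(Z)=Z$ for large $K$, so $\nu F_K=Z$. If $Z=\mu F$, then $Z=F^r(\varnothing)$ for a finite $r$, and $F_K^r(\varnothing)=Z$ for large $K$. This proves the first claim.

From a given configuration, $\mathcal G_K$ reaches a finite number $\ell$ of configurations. So it can be solved, and trying all $K$ and all credits gives semi-decidability. A positional winning strategy for $\mathcal G_K$ wins $\mathcal G$ by monotonicity. Its plays are $\ell$-bounded, since it would otherwise admit a cycle whose least priority is odd. ∎

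Let $N$ be the number of positions and edges, $d$ the number of priorities, and $W\ge1$ a bound on the absolute values of the added constants. Call a quantity *moderate* if it is at most $(2NW)^{\mathrm{poly}(n+d)}$. The following is due to [9, 17, 18]. The appendix derives this form of it.

**Lemma 8.** In an additive parity game $\mathcal H$, the positions with non-empty budget are computable in moderate time. For a computable moderate $K$, the attacker wins $\mathcal H_K$ from each of them with credit $K\mathbf 1$.

## 3 Deciding Galois Energy Parity Games

**Theorem 9 (Decidability).** Let $\Gamma$ be a finite regular set of Galois updates.

1. The unknown credit problem for parity $\Gamma$-games is decidable if $\Gamma$ is tame. Otherwise it is $\Sigma^0_1$-complete, already for safety games.
2. The known credit problem is decidable, and the minimal elements of the budgets are computable, if $\Gamma$ is tame and separable. Otherwise it is $\Sigma^0_1$-complete, already for Büchi games.

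### 3.1 The Algorithm for Unknown Credit

At high energy levels, an expanding entry imposes no constraint. The difficulty is a minimum of several neutral entries. We resolve it in favour of the value with the longest history, and give younger values enough extra credit to justify this choice. The bookkeeping resembles a latest appearance record [16].

**Lemma 10.** Let $\Gamma$ be tame. The positions of a $\Gamma$-game with non-empty budget are computable in moderate time. For every $B$ there is a $C$ such that the attacker wins from each of them with credit $C\mathbf 1$ while keeping all components at least $B$. For Presburger-definable $\Gamma$, one can take $C$ to be $O(B)$ plus a moderate number.

*Proof.* View every edge of the game $\mathcal G$ as an $n\times n$ matrix. Additions and untouched components have neutral diagonal entries $x+z$. Each column contains at most one neutral entry. Let $W'$ bound $|\bar f(x)-x|$ for all neutral entries.

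*The ranking.* We maintain a bijection $r$ from components to $\{1,\dots,n\}$. Along an edge, component $i$ *inherits* if row $i$ contains a neutral entry, and is *fresh* otherwise. The *parent* $j(i)$ of an inheriting $i$ is the column of least rank among the neutral entries in its row.

Parents are distinct, by the condition on columns. Extend $i\mapsto j(i)$ to a permutation in some fixed way. The new ranking $r'$ lists the inheriting components in the order of their parents, followed by the fresh ones. Thus $r'(i)\le r(j(i))$ for inheriting $i$.

*The additive game.* A main position of $\mathcal H$ stores a position of $\mathcal G$, a ranking, residues $\rho\in\{0,\dots,p-1\}^n$ and a permutation $s$. An energy $q$ of $\mathcal H$ represents the vector $v$ with $v_i=p\,q_{s(i)}+\rho_i$.

The owner of the position chooses an edge of $\mathcal G$, and the attacker chooses new residues $\rho'$. We put $s'(i)=s(j(i))$.

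- If $i$ inherits, counter $s'(i)$ changes by $\lfloor(\bar f_{i,j(i)}(\rho_{j(i)})-\rho'_i)/p\rfloor$. Then $v'_i$ is the largest integer with residue $\rho_i'$ that is at most $\bar f_{i,j(i)}(v_{j(i)})$.
- If $i$ is fresh, the attacker may increment counter $s'(i)$ in a loop.

Auxiliary positions get an odd priority above all others, so she must leave each loop. The size of $\mathcal H$ is $N(2pn)^{O(n)}$. We claim that $g$ has a non-empty budget iff some main position over $g$ has one. Lemma 8 then gives the algorithm.

*From $\mathcal G$ to $\mathcal H$.* The attacker follows her winning strategy, whose current energy is $e$, and maintains $v\ge e$ and $v\equiv e\pmod p$. She chooses the residues of the next energy $e'$ and raises the fresh components sufficiently. For an inheriting $i$ with parent $j$, the absence of saturation gives
$$e'_i\le f_{ij}(e_j)\le\bar f_{ij}(e_j)\le\bar f_{ij}(v_j).$$
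Hence $v'_i\ge e'_i$.

*From $\mathcal H$ to $\mathcal G$.* The attacker follows a winning strategy for $\mathcal H_K$ from Lemma 8. Thus $0\le v_i\le L:=p(K+1)$ at all main positions. Let $E=p(L+W')$. Let $D\ge\max(B,T)$ be a multiple of $p$ such that every expanding entry satisfies $f(x)\ge x+nE+L$ for $x\ge D$. We show that the actual energy satisfies
$$e_i\ \ge\ D+r(i)E+v_i. \tag{$*$}$$
This holds initially for $C=D+nE+L$.

By monotonicity, it suffices to check that every entry $f=f_{ij}$ maps $x=D+r(j)E+v_j$ to at least $D+r'(i)E+v'_i$.

- If $f$ is expanding, then $f(x)\ge D+nE+L$.
- If $f$ is neutral and $j=j(i)$, then $f(x)=D+r(j)E+\bar f(v_j)\ge D+r'(i)E+v'_i$.
- If $f$ is neutral and $j\ne j(i)$, then $r(j)\ge r'(i)+1$. Hence $f(x)\ge D+r'(i)E+E-W'\ge D+r'(i)E+L$.

So $(*)$ is invariant, and the attacker wins. Presburger-definable expanding entries have slope greater than one or are eventually infinite, so $D=O(B+nE+L)$ suffices for them. ∎

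### 3.2 The Algorithm for Known Credit

We use induction on the number of components whose credit is fixed, following [22, 5, 1]. We include reachability because Section 5 needs the resulting bounds.

**Lemma 11.** Let $\Gamma$ be separable. If $\Gamma$ is tame or the objective is reachability, the minimal elements of the budgets are computable.

*Proof.* A separable update permutes its components and applies a unary function to each. Storing the accumulated permutation in the position multiplies the size by $O(n!)$. So we may assume that all updates in $\Gamma$ are unary.

In both cases, the unknown credit problem is decidable, and for each margin $B$ some credit $C\mathbf 1$ wins from all positions with non-empty budget while keeping every component at least $B$. For tame $\Gamma$ this is Lemma 10.

For reachability, take a monotonic $h$ with $h(y)\ge y$ such that every edge maps values at least $h(y)$ to values at least $y$. If the attacker can force a defender deadlock in the graph, she can do so in at most $N$ moves. So $C=h^N(B)$ works.

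For a set $I$ of components and $a\in\mathbb N^I$, call $(g,a)$ *extendable* if some extension of $a$ lies in the budget of $g$. For $m=0,\dots,n$, we decide extendability when $|I|=m$. We also compute $B_m$ such that every such extendable pair wins with $B_m$ in all other components.

Put $B=B_{m-1}$, with $B_{-1}=1$. If some $a_i\ge B$, then $(g,a)$ is extendable iff its restriction to $I\setminus\{i\}$ is. In that case, credit $B$ outside $I$ suffices. Both facts follow from the choice of $B_{m-1}$.

For the remaining pairs, build a game $\mathcal G^I$ on the components outside $I$. Its positions are the pairs $(g,a)$ with $a\in\{0,\dots,B-1\}^I$, and its edges update $a$ in the position.

- An edge that is undefined on $a$ leads to an attacker deadlock.
- An edge that produces $(g',a')$ with some $a'_i\ge B$ leads to a defender deadlock if this pair is extendable, and to an attacker deadlock otherwise.

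If $(g,a)$ is extendable, the attacker's strategy also wins $\mathcal G^I$. Conversely, suppose she wins $\mathcal G^I$ from $(g,a)$ with some credit. Then she wins it with margin $B$. If the play exits at an extendable pair, all components outside $I$ are at least $B$, so she can go on to win the original game.

This decides extendability. Lemma 7 finds winning extensions for the finitely many extendable positions of the games $\mathcal G^I$, which gives $B_m\ge B$. When a credit $C$ for margin $B$ in these games is known, we can take $B_m=\max(B,C)$.

The case $m=n$ is the known credit problem. Every component of a minimal winning energy is at most $B_{n-1}$, so the minimal energies can be listed. ∎

### 3.3 Undecidability

We use the principle behind lossy counter machines [21]: if every false zero test lowers a quantity that never increases, then eventually all tests are true. The work is to obtain such a test from *every* update excluded by Theorem 9.

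**Lemma 12.** From a deterministic two-counter machine $M$, started on zero counters, one can construct a nondeterministic program with increments, decrements and zero tests such that the following hold.

1. If $M$ accepts in $s$ steps, the program has an infinite run from zero counters with all values in $[0,s]$.
2. If the program has a bounded infinite run from any configuration, even with negative or fractional values, then $M$ accepts.

*Proof.* Add counters $t$ and $h$. An initial *cleaning* state has loops that decrement $t$ and the counters of $M$. It is left by testing all four counters for zero. The program then simulates $M$, incrementing $t$ at every instruction, and returns to cleaning on acceptance.

A decrement of $c$ is simulated by
$$c{-}1;\quad(c{-}1;\,h{+}1)^*;\quad c=0?;\quad(c{+}1;\,h{-}1)^*;\quad h=0?$$
where a star denotes arbitrary repetition. From $h=0$ and an integer $c$, this can be completed iff $c\ge1$, and it leaves the value $c-1$. Claim (1) follows.

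A bounded infinite run cannot remain in the cleaning state or in a starred loop. It cannot avoid cleaning forever either, as $t$ would grow. So it leaves the cleaning state and later returns, which exhibits an accepting run of $M$. ∎

**Lemma 13.** If an entry $f$ contracts or saturates, there is a finite $Z\subseteq\mathbb N$ such that for every $x>0$ some $y\in Z$ satisfies $f(y+x)-f(y)<x$.

*Proof.* Write $\delta(x)=f(x)-x$. If $f$ contracts, let $Z$ consist of the last point at which $\delta$ is maximal.

Suppose $f$ saturates, and write $\bar\delta(x)=\bar f(x)-x$. Let $J=\{0,\dots,T+p-1\}$. Call $s\in\mathbb N$ *good* if $\delta(s+y)\ge\delta(y)$ for all $y\in J$. Clearly $0$ is good.

If some $s\ge T$ were good, then $\bar\delta(s+y)\ge\bar\delta(y)$ on a full period. Both sides have the same sum over a period, so they would be equal for all $y$. Then $\delta(y)\le\delta(s+y)=\bar\delta(y)$ for all $y<T$, contradicting saturation.

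So there is a largest good $s$. For $x>0$, the number $s+x$ is not good, and some $y\in J$ has $\delta(s+y+x)<\delta(y)\le\delta(s+y)$. Take $Z=s+J$. ∎

**Lemma 14.** If a total Galois update $u$ is not separable, there are $a$ and $j$ with $u(a+x\mathbf 1_j)=u(a)$ for all $x\in\mathbb N$.

*Proof.* Call an entry *nontrivial* if it is finite at $0$. Every row has one. If every column contained the only nontrivial entry of some row, these rows would be distinct and $u$ would be separable.

So for some $j$, every row has a nontrivial entry outside column $j$. Then $x\mapsto u(x\mathbf 1_j)$ is bounded and monotonic, hence constant from some $x_0$ on. Take $a=x_0\mathbf 1_j$. ∎

*Proof of Theorem 9.* Lemmas 7, 10 and 11 give the upper bounds. For hardness, we turn the program of Lemma 12 into a safety game in which the attacker chooses the instructions.

Each counter $c$ is represented by two blocks of components, $X_c$ and $Y_c$. An increment adds a constant $\lambda$ to every component of $X_c$ and subtracts it from every component of $Y_c$. A decrement does the opposite. Define
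$$|X|=\lceil\min X/\lambda\rceil,\qquad \Phi=\sum_c\bigl(|X_c|+|Y_c|\bigr).$$
Increments and decrements preserve $\Phi$.

In each case below, we define the value of $c$ and an acyclic gadget for its zero test. The defender can play the gadget so that no $|X_c|$ or $|Y_c|$ increases, and so that $\Phi$ decreases if the value of $c$ is non-zero.

If the attacker survives this strategy, $\Phi$ is eventually constant. From then on, the play is a bounded run of the program, so $M$ accepts. In each case we also check that she wins if $M$ accepts in $s$ steps.

**Case A: an entry $f_{ij}$ of $u$ contracts or saturates.** Let the block size be the arity $k$ of $u$. Put $\lambda=1$, and let the value of $c$ be $|X_c|$. At a test, the defender chooses $y\in Z$ and applies $u[j,y]$ to $X_c$, in an order of his choice.

He places a minimal component $x$ in column $j$. By Lemmas 6 and 13, he can make output $i$ smaller than $x$ if $x>0$. It is zero if $x=0$.

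If $M$ accepts, the attacker starts with $X_c=0$ and $Y_c=s\mathbf 1$. Her tests are all applied to zero blocks, which they leave unchanged.

**Case B: no entry contracts, and $u$ has neutral entries $f_{ij}$ and $f_{i'j}$ with $i\ne i'$.** Use blocks of size $k$. Put $\lambda=p$, and let the value of $c$ be $(|X_c|-|Y_c|)/2$. At a test, the defender applies $u[j,T]$ to any tuple of $k$ distinct components of $X_c\cup Y_c$.

He places the overall minimum $x$ at index $j$. He also arranges that one of the indices $i,i'$ lies in each block, which is possible whether or not $j\in\{i,i'\}$. By Lemma 6(1) and periodicity, both outputs are at most $p\lceil x/p\rceil$. So both $|X_c|$ and $|Y_c|$ become at most their previous minimum.

If $M$ accepts, the attacker starts with $pz$ in all components, for a large $z\ge s$. She maintains $X_c\ge p(z+c)\mathbf 1$ and $Y_c\ge p(z-c)\mathbf 1$, where $c$ is the value in the simulated run. At tests $c=0$, so Lemma 6(3) preserves these bounds.

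Cases A and B cover all regular sets that are not tame, proving (1).

**Case C: $u$ is not separable.** Use blocks of size one. Put $\lambda=1$, and let the value of $c$ be $X_c$. Add $k-1$ spare components with initial value zero.

A test applies $e\mapsto u(a+e)-u(a)$ from Lemma 14, with $X_c$ at index $j$ and the spares elsewhere. This resets $X_c$ and leaves the spares at zero. If $M$ accepts, the attacker wins as in Case A.

For (2), add an initial attacker position of priority 1, with a loop incrementing all block components, and start from energy zero. The attacker can collect any credit for the blocks but must leave the loop. Cases A, B and C now apply. ∎

## 4 Instances of the Classification

The table combines Theorem 9 with Theorem 15 below. Each row describes games with the given update and vector addition. Every entry is a completeness result.

| Update | Unknown credit: safety, parity | Known: reachability | Known: safety | Known: parity |
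|---|---|---|---|---|
| $x\leftarrow2x$ | coNP | 2EXPTIME | 2EXPTIME | 2EXPTIME |
| $x\leftarrow6\lfloor x/6\rfloor$, or a swap | EXPTIME | 2EXPTIME | 2EXPTIME | 2EXPTIME |
| $x\leftarrow\max(x-1,0)$ | $\Sigma^0_1$ | 2EXPTIME | ACKERMANN | $\Sigma^0_1$ |
| $x\leftarrow\lfloor x/2\rfloor$ | $\Sigma^0_1$ | TOWER | ACKERMANN | $\Sigma^0_1$ |
| $x\leftarrow\min(x,2y)$ | coNP | ACKERMANN | ACKERMANN | $\Sigma^0_1$ |
| $(x,y)\leftarrow(\min(x,y),2y)$ | EXPTIME | ACKERMANN | ACKERMANN | $\Sigma^0_1$ |
| $x\leftarrow\min(x,y)$, or $x\leftarrow y$ | $\Sigma^0_1$ | ACKERMANN | ACKERMANN | $\Sigma^0_1$ |

The last three rows show that a minimum need not make the unknown credit problem undecidable. It does so in the last row because $y$ reaches two outputs at slope one. The espresso update $\mathsf{Shots}\leftarrow\min(\mathsf{Shots}+1,\mathsf{Cups})$ of [20] has the same feature and belongs to that row.

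Theorem 9 also covers updates that are not Presburger-definable. Both parity problems are decidable for $\{x^2,\,2^x,\,x+\lfloor\sqrt x\rfloor\}$. Both are undecidable for $\{\lfloor\sqrt x\rfloor\}$.

## 5 Complexity

We use elementary reductions for TOWER and primitive recursive reductions for ACKERMANN [24]. Reachability with unknown credit is alternating graph reachability, because adjoints are total. It is therefore P-complete for every $\Gamma$. The next theorem settles the other five problems.

**Theorem 15 (Complexity).** Let $\Gamma$ be a finite set of Presburger-definable Galois updates.

1. The unknown credit problems for safety and for parity are coNP-complete if $\Gamma$ is plain, EXPTIME-complete if it is tame but not plain, and $\Sigma^0_1$-complete otherwise.
2. The known credit problems are complete for the following classes.

| $\Gamma$ | Reachability | Safety | Parity |
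|---|---|---|---|
| separable and tame | 2EXPTIME | 2EXPTIME | 2EXPTIME |
| separable, with a saturating but no contracting entry | 2EXPTIME | ACKERMANN | $\Sigma^0_1$ |
| separable, with a contracting entry | TOWER | ACKERMANN | $\Sigma^0_1$ |
| not separable | ACKERMANN | ACKERMANN | $\Sigma^0_1$ |

The proof is in the appendix. Two lower bounds need further gadgets. A tame set that is not plain can store bits, either in residues or in the arrangement of components, although the attacker chooses the initial energy. A separable update with a contracting entry yields division, with which the defender can check tower-sized lower bounds.

**Remark 16.** The singly exponential bound listed in [20] for integer vector addition conflicts with the 2EXPTIME-hardness in [10], and we do not use it. It rests on minimal budgets being at most $W$ times the number of positions, which can fail in non-declining games. An attacker loop $(-W,+1)$ with an exit $(0,-W)$ to a defender deadlock has the minimal budget $(W^2,0)$.

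## 6 How Far the Classification Reaches

### 6.1 Reducing Parity to Safety

For additive games, one can compute an $\ell$ such that winning is equivalent to winning with $\ell$-bounded plays, which is a safety condition [8]. The question of [20] is whether this procedure applies to other updates.

**Corollary 17.** For every $\Gamma$-game and initial configuration, such an $\ell$ exists. For regular $\Gamma$, it is computable from the game and the configuration iff $\Gamma$ is tame and separable.

*Proof.* Existence is Lemma 7. If $\Gamma$ is tame and separable, first decide the winner. If the attacker wins, search for a winning truncation $\mathcal G_K$, which yields $\ell$. Otherwise any $\ell$ works.

Conversely, given $\ell$, count the visits in the positions to obtain a safety game. Safety games with known credit are decidable by the tree construction in the appendix. So the parity problem is decidable, and Theorem 9(2) applies. ∎

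### 6.2 Irregular Updates

Lemmas 7 and 14 and Case C do not use regularity. Thus *every* non-separable $\Gamma$ has a $\Sigma^0_1$-complete known credit parity problem. A dichotomy for all Galois updates is nevertheless impossible.

**Theorem 18.** For every computably enumerable set $A$ there is a unary Galois update $f$, with $f(x)-x\in\{0,1\}$, whose unknown credit parity problem is Turing equivalent to $A$.

The proof is in the appendix.

## 7 Conclusion

For finite regular sets of Galois updates, exactly three features make parity games with unknown credit undecidable: contraction, saturation, and two neutral entries in one column. With known credit, non-separability does so as well. For Presburger-definable updates, the same matrix determines the exact complexity of all six problems.

The classification leaves the dimension unbounded and allows updates on any tuple of components. Several lower bounds also use the defender's choices. It does not settle fixed dimensions, typed components or single-player games.

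## Appendix

### Additive Games

*Proof of Lemma 8.* In a *bounding game*, the attacker wins if the accumulated weights stay bounded. Such a game with $V$ vertices, dimension $D$ and weights at most $W$ is solvable in time $(VW)^{O(D^4)}$. If she wins, she can keep all sums within $R=(4VW)^{2(D+2)^3}$ in absolute value [18, Lemma 3.1 and Corollary 3.2].

Following [17, 9], add a component for each odd priority $c$, decremented on each visit to $c$. After every move, insert a chain of attacker positions with one loop each. These loops let her decrement the original components. If the priority just visited is even, they also let her increment the components of larger odd priorities. Defender deadlocks become zero loops, and attacker deadlocks become non-zero loops.

If she wins $\mathcal H$ with some credit, Lemma 7 lets her win the bounding game. She discards what truncation would discard, and restores the new components to zero whenever allowed.

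Conversely, a strategy that stays within $R$ leaves every inserted loop and satisfies the parity condition. It wins $\mathcal H_{2R}$ with credit $2R\mathbf 1$, since each component of the truncated energy stays at least $R$ plus its accumulated weight. ∎

### Complexity with Unknown Credit

*Proof of Theorem 15(1).* Theorem 9 handles sets that are not tame, and Lemma 10 gives the EXPTIME bound.

If $\Gamma$ is plain, take $p=1$ and $j(i)=i$ in Lemma 10. Rankings then have no effect on the weights of $\mathcal H$ and need not be stored, so $\mathcal H$ has polynomial size. Additive parity games are in coNP [8], and additive safety games are coNP-hard [7].

Now let $\Gamma$ be tame but not plain. We reduce from acceptance by alternating polynomial-space machines with a binary tape, all of whose computations halt. This problem is EXPTIME-complete [6].

Store the state and head position in the game position, and treat the cells as Boolean variables. An instruction $b\to b'$ on a variable is *truthful* if its current value is $b$, and it then sets the value to $b'$.

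A round begins with the attacker setting every variable to its input value, choosing the claimed old values herself. At each machine step, she announces the scanned bit by an instruction $b\to b$. The appropriate player then chooses a transition, which executes $b\to b'$. Acceptance starts a new round, and rejection is an attacker deadlock. The defender may *challenge* any instruction, after which a new round starts. All priorities are zero.

If the machine accepts, the attacker can keep all instructions truthful and avoid rejection, from any Boolean valuation at the start of a round. Otherwise, the defender can force rejection or an untruthful instruction in every round. It remains to implement variables so that truthful play can continue forever, while only finitely many challenges of untruthful instructions can be survived.

**Case 1: some neutral $f=f_{ij}$ has non-constant $\bar\delta(x)=\bar f(x)-x$.** Let $\pi>1$ be the least period of $\bar\delta$. A variable consists of a block $X$ of $k$ components and one further component $w$. Its value is $\min X$ modulo $\pi$.

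The instruction $b\to b'$ first subtracts $b$ throughout $X$. If the defender challenges, he now chooses $y\in[T,T+p)$ and applies $u[j,y]$ to $X$ in any order. Finally, $b'$ is added throughout $X$, and $b-b'$ is added to $w$.

Unchallenged instructions preserve $\min X+w$. For an untruthful instruction, $x=\min X-b$ is not a multiple of $\pi$. Then $\bar\delta(\cdot+x)$ and $\bar\delta$ differ but have the same sum over a period. So some $y$ has $\bar\delta(y+x)<\bar\delta(y)$. By Lemma 6(1), a challenge can then lower $\min X+w$. The defender challenges exactly the untruthful instructions, and so wins if the machine rejects.

If it accepts, the attacker maintains $X\ge(pz+b)\mathbf 1$ and $w\ge1-b$, where $b$ is the simulated bit and $z$ is large. Lemma 6(3) shows that challenges preserve these bounds.

**Case 2: all $\bar f$ are translations, and some neutral $f_{ij}$ has $i\ne j$.** Take $p=1$. A variable consists of two components, called slots 0 and 1, each holding a *token*. There are also $k-1$ shared *blank* components.

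To move a token to a blank, apply $u[j,T]$ with the token at index $j$, the destination at index $i$, and blanks elsewhere. The source becomes blank. By Lemma 6(1), the token's energy never increases.

Choose $D$ such that every expanding entry of $u[j,T]$ maps each $x\ge D$ to at least $x+2$. Suppose the token has energy at least $D+\sigma$, for a *share* $\sigma\in\{0,1,2\}$, and the blanks have energy at least $D+2$. Then the same holds after the move, by Lemma 6(2) and because column $j$ has no second neutral entry. Three moves swap the tokens in the two slots.

An unchallenged instruction $b\to b'$ swaps the tokens iff $b\ne b'$. A challenge instead adds 1 to slot $b$ and subtracts 1 from the other slot. Once one token is marked, the value of the variable is the slot that holds it.

If the machine rejects, the defender fixes the marks permanently and challenges exactly the untruthful instructions. Each challenge lowers the total energy of the marked tokens, which never increases. So he wins.

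If the machine accepts, the attacker keeps shares that sum to 2 for the two tokens of each variable. At the start of each round, she marks a token whose share is at most 1, and she plays truthfully for these marks. A challenge transfers one unit to the marked token and ends the round. So all shares stay in $\{0,1,2\}$, and she wins. ∎

### Complexity with Known Credit

*Proof of Theorem 15(2).* The $\Sigma^0_1$ entries follow from Theorem 9. Additive reachability and safety games are 2EXPTIME-hard [10].

**Upper bounds for separable sets.** At level $m$ of Lemma 11, there are at most $2^n$ games, each of size $N_m=O(N\,n!\,B_{m-1}^n)$.

- If $\Gamma$ is tame, Lemma 10 bounds $B_m$ and the running time by $(2N_mW)^{\mathrm{poly}(n+d)}$.
- For reachability without contracting entries, take $h(y)=y+W+O(1)$.
- For reachability with contracting entries, take $h(y)=O(y+W)$.

Over $n+1$ levels, the first two cases give doubly exponential time. The third gives a tower of height $O(n)$.

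**ACKERMANN upper bounds.** A sequence of configurations is *bad* if none dominates an earlier one at the same position. If the $t$-th energy is bounded by a fixed primitive recursive function of $t$ and the input size, a bad sequence has at most Ackermannian length [15]. Presburger-definable updates and their adjoints grow at most linearly, so this applies to both constructions below.

For reachability, every iteration of Algorithm 1 in [20], except the last, adds a configuration that dominates no earlier one. Choosing one per iteration gives a bad sequence.

For safety, unfold the game. Stop a branch, with a win for the attacker, when it dominates an ancestor at the same position. A winning strategy for the game wins this tree. Conversely, a strategy for the tree can be continued from the dominated ancestor, by monotonicity. The branches are bad sequences up to their last step. By Dickson's lemma, this tree is finite for arbitrary $\Gamma$.

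**ACKERMANN lower bounds.** A non-separable set implements resets, as in Case C. Coverability in vector addition systems with resets is ACKERMANN-hard [25], which settles reachability.

For safety, each of the last three rows falls under Case A or C. Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{x+1}(x)$. Acceptance is ACKERMANN-hard for two-counter machines that halt within $F_m(m)$ steps, with $m$ given [24].

We precede the safety game by a weak computation of $F_m(m)$, as in [25]. It uses counters $x_0,\dots,x_m,z,z'$, all zero except for $x_m=1$ and $z=m$. Its rules are $(x_0{-}1;\ z{+}1)$ and, for $i\ge1$,
$$x_i{-}1;\ x_{i-1}{+}1;\ (z{-}1;\,z'{+}1;\,x_{i-1}{+}1)^*;\ (z'{-}1;\,z{+}1)^*.$$
Each rule terminates and lowers $(x_m,\dots,x_0)$ lexicographically, so the attacker cannot stay in this phase. Always using the lowest applicable rule and exhausting its loops yields $z=F_m(m)$. A final loop decrements $z$ and increments all the blocks $Y_c$. She wins the resulting game iff the machine accepts.

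**TOWER lower bound.** Let $\Gamma$ be separable with a contracting entry $f$. We can apply $f$ to any one component by adding spare components and recording permutations in the positions. This increase in size is elementary.

We have $f(x+P)=f(x)+Q$ from some threshold on, with $1\le Q<P$. Put $\alpha=Q/P$, and choose $a$ maximizing $f(a)-\alpha a$ beyond the threshold. Then $\varphi(x)=f(a+x)-f(a)$ satisfies $\varphi(x)\le\alpha x$, with equality when $P$ divides $x$. Fix $r$ with $Q^r\le P^{r-1}$.

Represent a number $z$ as a sum $x+x'$ of two components, which the attacker may redistribute before each operation. Increments and decrements act on $x$. Multiplication by $P$ is the loop $(x{-}1;\ x'{+}P)^*$. For division, she chooses $\rho<P^r$ and executes
$$x{-}\rho;\quad x\leftarrow\varphi^r(x);\quad x'\leftarrow\varphi^r(x');\quad(x{-}Q^r;\ x'{+}P^{r-1})^*;\quad x{+}\lfloor\rho/P\rfloor.$$
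The resulting sum is at most
$$\frac{P^{r-1}}{Q^r}\,\alpha^r(z-\rho)+\frac\rho P=\frac zP.$$
She attains $\lfloor z/P\rfloor$ by taking $x'=0$ and $\rho=z\bmod P^r$. In every operation she can obtain the exact result and never more. By monotonicity, we may treat these operations as exact.

The rest adapts the forward and inverse computations of [19]. Let $H_0=1$ and $H_{i+1}=P^{H_i}$.

- *Generating $H_m$.* Start with $y_0=\dots=y_m=1$. For $i=0,\dots,m-1$, run $(y_i{-}1;\ y_{i+1}\leftarrow Py_{i+1})^*$. Then $y_m\le H_m$, and equality is attainable.
- *Checking $z\ge H_m$.* For $m=0$, subtract 1 from $z$ and enter a defender deadlock. For $m>0$, take an unused $z'=0$, run $(z\leftarrow\lfloor z/P\rfloor;\ z'{+}1)^*$, subtract 1 from $z$, and check $z'\ge H_{m-1}$. By induction, the attacker wins iff $z\ge H_m$.

To simulate a counter machine, give each counter $c$ a complement $\bar c$, initialized by its own generator and updated oppositely. Thus $c+\bar c\le H_m$. At a claimed zero test, the defender may demand the check $\bar c\ge H_m$. Acceptance is a defender deadlock.

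The attacker wins iff the machine accepts with counters bounded by $H_m$. This problem is TOWER-hard [24]. ∎

### Intermediate Degrees

*Proof of Theorem 18.* Assume $A\subseteq\{1,2,\dots\}$. Put $P_0=1$. Let $b_{k+1}$ be the least prime above $2^{P_k+3}$, and let $P_{k+1}=P_kb_{k+1}$.

Set $f(x)=x+1$ if $x\ge1$ and every $k$ with $b_k\mid x$ is enumerated into $A$ within $x$ steps. Otherwise set $f(x)=x$. This function is computable, monotonic and unbounded, hence Galois.

Set $f_k(x)=x+1$ if no $b_j$ with $j\le k$ and $j\notin A$ divides $x$, and $f_k(x)=x$ otherwise. Then $f\le f_k$, and $\{f_k\}$ is tame with period $P_k$ and threshold 0.

*Claim.* If $4(\Lambda+1)\le b_{k+1}$, then $f=f_k$ on $[D,D+\Lambda]$ for some multiple $D$ of $P_k$.

Consider $D=tP_k$ for $1\le t\le R$. For $j>k$, at most $(\Lambda+1)(R/b_j+1)$ of these intervals contain a multiple of $b_j$. Only $O(\log R)$ of the primes are small enough to matter, and $\sum_{j>k}1/b_j\le2/b_{k+1}$. So at most $R/2+O(\log R)$ intervals are excluded, and arbitrarily large $D$ remain. Choose one beyond the time at which all elements of $A$ up to $k$ have been enumerated. This proves the claim.

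*The problem reduces to $A$.* Fix a game. If the attacker wins it with $f$, she wins it with every $f_k$.

Conversely, suppose she wins with $f_k$. In the proof of Lemma 10, $D$ can then be any multiple of $P_k$. The verification of $(*)$ uses only monotonicity and the values of $f_k$ on $[D,D+\Lambda]$, where $\Lambda=nE+L$. For the fixed game, $\Lambda$ is bounded by a computable polynomial in $P_k$.

We can therefore compute a $k$ with $4(\Lambda+1)\le b_{k+1}$. By the claim, the games with $f$ and with $f_k$ have the same positions with non-empty budget. With an oracle for $A$, we construct $f_k$ and solve its game.

*$A$ reduces to the problem.* Given $k$, consider the one-dimensional safety game in which the defender repeatedly chooses $y\in\{1+tP_{k-1}\mid 0\le t<b_k\}$ and applies $x\mapsto f(x+y)-y-1$.

If $k\notin A$, he can always make $b_k$ divide $x+y$, which lowers the energy. If $k\in A$, the attacker starts at the $D$ given by the claim for $\Lambda=P_k$. Since $D+y\equiv1\pmod{P_{k-1}}$, we have $f(D+y)=D+y+1$ for every choice of $y$. The energy then remains $D$ forever. ∎
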